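# Optimal Learning Rates for Distribution Regression from Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Fang, Guo and Zhou that regularized least squares attains the optimal learning rate for distribution regression with two stages of sampling. The proof tests the normal equation of the algorithm against the error. This bounds the error by three random quantities, each controlled by the variance formula for a sum of independent vectors. No exponential inequality, decomposition of inverse operators or intermediate estimator is needed. The argument covers the whole regularity range $\frac12\le r\le1$ under the original assumptions, and its error bound is smaller than the original one term by term.

**Keywords:** Distribution regression, reproducing kernel Hilbert space, mean embedding, effective dimension, optimal learning rate

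## 1 Introduction

In distribution regression each input is a probability measure that is seen only through a sample. Let $\tilde X$ be a compact metric space and $X$ the set of Borel probability measures on it. The first stage of sampling produces i.i.d. pairs $(x_i,y_i)\in X\times\mathbb R$, $i=1,\dots,l$. In the second stage, given $x_i$, points $x_{i,1},\dots,x_{i,N}$ are drawn independently from $x_i$. The learner observes only $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^l$.

Let $k$ be a Mercer kernel on $\tilde X$ with reproducing kernel Hilbert space (RKHS) $H$. The *mean embeddings* of a measure $x$ and of the $i$th observed sample are
$$\mu_x=\int_{\tilde X}k(\cdot,s)\,dx(s),\qquad \mu_{\hat x_i}=\frac1N\sum_{j=1}^Nk(\cdot,x_{i,j}).$$
Both lie in the compact set $X_\mu=\{\mu_x:x\in X\}\subset H$. Write $D=\{(\mu_{x_i},y_i)\}_{i=1}^l$, and let $\rho$ be the common law of these pairs. The target is the regression function $f_\rho(\mu_x)=E[y\mid\mu_x]$. Given a Mercer kernel $K$ on $X_\mu$ with RKHS $(\mathcal H_K,\|\cdot\|_K)$ and a parameter $\lambda>0$, it is estimated by
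$$f_{\hat D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1l\sum_{i=1}^l\big(f(\mu_{\hat x_i})-y_i\big)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Szabó, Sriperumbudur, Póczos and Gretton [9] established learning rates for (1). Fang, Guo and Zhou [4] proved the optimal rate in expectation, included the boundary case $f_\rho\in\mathcal H_K$, and removed a logarithm from the required size $N$.

Our purpose is to prove both main theorems of [4] by an elementary argument that uses no earlier error estimate. Section 2 states the results, and Section 3 relates them to previous work. Section 4 bounds the error for a fixed sample, and Section 5 takes expectations. The three variance computations are in the appendix.

## 2 Main Results

We work under the assumptions of [4]. The outputs satisfy $|y|\le M$ almost surely, and the constants $\kappa=\sup_{\mu\in X_\mu}\sqrt{K(\mu,\mu)}$ and $B_k=\sup_{s\in\tilde X}k(s,s)$ are finite. For some $h\in(0,1]$ and $L>0$, the functions $K_\mu=K(\mu,\cdot)$ satisfy the Hölder condition
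$$\|K_\mu-K_\nu\|_K\le L\|\mu-\nu\|_H^h,\qquad\mu,\nu\in X_\mu.\tag{2}$$

Let $\rho_{X_\mu}$ be the marginal of $\rho$ on $X_\mu$, and $\|\cdot\|_\rho$ the norm of $L^2_{\rho_{X_\mu}}$. The integral operator on this space and its *effective dimension* are
$$L_Kf=\int_{X_\mu}f(\mu)K_\mu\,d\rho_{X_\mu}(\mu),\qquad\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big).$$
The *regularity condition* is
$$f_\rho=L_K^rg_\rho\quad\text{for some }g_\rho\in L^2_{\rho_{X_\mu}}\text{ and }\tfrac12\le r\le1.\tag{3}$$

**Theorem 1.** *Suppose that $|y|\le M$ almost surely and that (2) and (3) hold. For $l,N\in\mathbb N$ and $\lambda>0$, put*
$$q=1+\kappa\sqrt{\frac{\mathcal N(\lambda)}{l\lambda}},\qquad\varepsilon=L\Big(\frac{B_k}{N}\Big)^{h/2}.$$
*Then*
$$E\big[\|f_{\hat D,\lambda}-f_\rho\|_\rho\big]\le qM\frac{\varepsilon}{\sqrt\lambda}+qM\sqrt{\frac{\mathcal N(\lambda)}{l}}+q^{2r}\lambda^r\|g_\rho\|_\rho.\tag{4}$$

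A rate follows under the *capacity assumption* that, for some $\alpha>\frac12$ and $c>0$,
$$\mathcal N(\lambda)\le c\lambda^{-\frac1{2\alpha}}\quad\text{for all }\lambda>0.\tag{5}$$

**Theorem 2** ([4, Theorem 2]). *Suppose in addition that (5) holds. If $\lambda=l^{-\frac{2\alpha}{4\alpha r+1}}$ and $N\ge l^{\frac{2\alpha+4\alpha r}{h(4\alpha r+1)}}$, then*
$$E\big[\|f_{\hat D,\lambda}-f_\rho\|_\rho\big]\le C\,l^{-\frac{2\alpha r}{4\alpha r+1}},$$
*where one may take*
$$C=(1+\kappa\sqrt c)\,M\big(LB_k^{h/2}+\sqrt c\big)+(1+\kappa\sqrt c)^{2r}\|g_\rho\|_\rho.$$

## 3 Comparison and Discussion

The rate in Theorem 2 is the minimax rate of one-stage regression [2]. Theorem 1 implies Theorem 1 of [4] with its stated constants. To see this, put
$$\mathcal B=\frac{2\kappa}{\sqrt l}\Big(\frac{\kappa}{\sqrt{l\lambda}}+\sqrt{\mathcal N(\lambda)}\Big),\qquad b=\frac{\mathcal B}{\sqrt\lambda},\qquad c_h=2^{h/2}(2+\sqrt\pi)^{1/2}.$$
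The upper bound in that theorem reads
$$\begin{aligned}&\sqrt3\,c_h\frac{\varepsilon}{\sqrt\lambda}\Big\{q+\frac{2\kappa c_h\varepsilon}{\lambda}\Big\}\Big\{M+50Mb(1+b)+\big(8\kappa\lambda^{r-\frac12}(1+b)^{2r-1}+2\sqrt3\kappa^{r+\frac12}\big)\|g_\rho\|_\rho\Big\}\\&\qquad+30(1+b)^2\frac M\kappa\mathcal B+(4+\log2)(1+b)^{2r}\lambda^r\|g_\rho\|_\rho.\end{aligned}$$
Since $c_h\ge1$, $1+b\ge q$ and $\mathcal B/\kappa\ge\sqrt{\mathcal N(\lambda)/l}$, its three summands dominate the three summands of (4), in order.

The proof in [4] passes through the estimator $f_{D,\lambda}$ trained on the unobserved sample $D$. It bounds $\|f_{D,\lambda}-f_\rho\|_\rho$, $\|f_{D,\lambda}\|_K$ and $\|f_{\hat D,\lambda}-f_{D,\lambda}\|_\rho$ separately. Its tools are the second order decomposition of [6, 7], the operator inequality $\|L_1^sL_2^s\|\le\|L_1L_2\|^s$, a bound for the inverse of the regularized second stage empirical operator, and three quoted exponential tail bounds, which are integrated to obtain moments. The proof below needs none of these steps.

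Among later papers, [10] extends the operator method of [4] to robust losses. Bachoc, Béthune, González-Sanz and Loubes [1] use convexity of the empirical risk and a coupling argument to sharpen the second stage bound for a Gaussian kernel $K$, and they take the first stage bound from [2]. The closest work in spirit is that of Mourtada and Rosasco [8], who analyze one-stage ridge regression without concentration inequalities, by exchangeability and operator convexity. As they point out, their bias bound saturates at the regularity that corresponds here to $r=\frac12$, so it does not give the rate of Theorem 2 for $r>\frac12$.

Several of our ingredients are known.

- Combining the variational form of Tikhonov regularization with an interpolation inequality is classical in inverse problems [3]. Passing from an empirical norm to the population norm is classical in least squares estimation [5].
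- The quantity $\Xi_D$ below and its second moment bound come from [7] and are also used in [4]. Lemma 3 is a quadratic form counterpart of the operator product bound in [6], with a direct proof.
- Inequality (13) for the empirical effective dimension appears, for example, in the proof of [8, Lemma 2]. We obtain it from the Schwarz inequality.

What we add is the treatment of both sampling stages in the single identity (9). There the second stage costs one application of the Schwarz inequality. Moreover, the noise is measured in the empirical norm, so each term of the final bound has degree at most two in the random quantities. This is why second moments suffice.

## 4 Bounding the Error by an Empirical Norm

Write $\phi_i=K_{\mu_{x_i}}$ and $\hat\phi_i=K_{\mu_{\hat x_i}}$, and let $f\otimes g$ denote the operator $\langle\cdot,g\rangle_Kf$. On the separable space $\mathcal H_K$, the operator $L_K=E[\phi_1\otimes\phi_1]$ is positive and of trace class. Choose an orthonormal basis $\{e_j\}$ of $\mathcal H_K$ with $L_Ke_j=\lambda_je_j$.

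The reproducing property gives $\langle L_Kg,f\rangle_K=\langle g,f\rangle_\rho$ for $g\in L^2_{\rho_{X_\mu}}$ and $f\in\mathcal H_K$. Hence the functions $e_j/\sqrt{\lambda_j}$ with $\lambda_j>0$ are orthonormal in $L^2_{\rho_{X_\mu}}$, and $L_K$ vanishes on their orthogonal complement. So $\mathcal N(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$, and (3) gives
$$f_\rho=\sum_{\lambda_j>0}\lambda_j^{r-\frac12}g_je_j\quad\text{with}\quad\sum_jg_j^2\le\|g_\rho\|_\rho^2.\tag{6}$$
We identify $f_\rho$ with this element of $\mathcal H_K$.

Equip $\mathbb R^l$ with the inner product $\langle v,w\rangle_l=\frac1l\sum_iv_iw_i$ and its norm $\|\cdot\|_l$. Let $Sf=(f(\mu_{x_i}))_{i=1}^l$, and let $\xi=y-Sf_\rho$ be the noise vector, where $y=(y_i)_{i=1}^l$. On $\mathcal H_K$ define
$$A=L_K+\lambda I,\qquad A_D=\frac1l\sum_{i=1}^l\phi_i\otimes\phi_i+\lambda I,$$
and the *empirical norm*
$$\|f\|_{D,\lambda}^2=\langle A_Df,f\rangle_K=\|Sf\|_l^2+\lambda\|f\|_K^2.$$

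Let $\Xi_D$ be the operator norm of $A^{-1/2}(A-A_D)$. The effects of the random inputs, the noise and the second stage are measured respectively by
$$Q=1+\frac{\Xi_D}{\sqrt\lambda},\qquad W=\Big\|\frac1l\sum_{i=1}^l\xi_iA_D^{-1/2}\phi_i\Big\|_K,\qquad\delta=\Big(\frac1l\sum_{i=1}^l\|\hat\phi_i-\phi_i\|_K^2\Big)^{1/2}.$$

**Lemma 3.** *Every $f\in\mathcal H_K$ satisfies $\|f\|_\rho\le Q\|f\|_{D,\lambda}$.*

*Proof.* Let $s=\|A^{1/2}f\|_K$ and $t=\|f\|_{D,\lambda}$. Then $\|f\|_\rho\le s$, $\|f\|_K\le t/\sqrt\lambda$, and
$$s^2-t^2=\big\langle A^{-1/2}(A-A_D)f,\,A^{1/2}f\big\rangle_K\le\Xi_D\|f\|_K\,s\le(Q-1)st.$$
If $s>t$, this gives $s^2\le Qst$, so $s\le Qt$. If $s\le t$, the same conclusion holds because $Q\ge1$. □

The next lemma contains all the probability in the argument. It is proved in the appendix.

**Lemma 4.** *We have $E[Q^2]\le q^2$, $E[W^2]\le M^2\mathcal N(\lambda)/l$ and $E[\delta^2]\le\varepsilon^2$.*

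We now bound the error for a fixed sample.

**Proposition 5.** *If (3) holds and $|y_i|\le M$ for all $i$, then*
$$\|f_{\hat D,\lambda}-f_\rho\|_{D,\lambda}\le\frac{M\delta}{\sqrt\lambda}+W+Q^{2r-1}\lambda^r\|g_\rho\|_\rho.\tag{7}$$

*Proof.* Write $\hat f=f_{\hat D,\lambda}$ and $u=\hat f-f_\rho$. We may assume $u\ne0$. Let $\Delta f=(\langle f,\hat\phi_i-\phi_i\rangle_K)_{i=1}^l$, so that $\|\Delta f\|_l\le\delta\|f\|_K$. The residual vector of (1) is
$$v=y-(S+\Delta)\hat f=\xi-Su-\Delta\hat f.$$
The objective in (1) is no larger at $\hat f$ than at $0$, so
$$\|v\|_l^2+\lambda\|\hat f\|_K^2\le M^2.\tag{8}$$
Its derivative at $\hat f$ in the direction $u$ vanishes, so
$$\lambda\langle\hat f,u\rangle_K=\langle v,\Delta u\rangle_l+\langle v,Su\rangle_l.$$
Substituting $\hat f=u+f_\rho$ on the left and $v=\xi-Su-\Delta\hat f$ in the last term gives
$$\|u\|_{D,\lambda}^2=\Big\{\langle v,\Delta u\rangle_l-\langle\Delta\hat f,Su\rangle_l\Big\}+\langle\xi,Su\rangle_l-\lambda\langle f_\rho,u\rangle_K.\tag{9}$$

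By the Schwarz inequality in $\mathbb R^2$ and (8), the term in braces is at most
$$\frac\delta{\sqrt\lambda}\Big(\|v\|_l\cdot\sqrt\lambda\|u\|_K+\sqrt\lambda\|\hat f\|_K\cdot\|Su\|_l\Big)\le\frac{M\delta}{\sqrt\lambda}\|u\|_{D,\lambda}.$$

The second term satisfies
$$\langle\xi,Su\rangle_l=\Big\langle\frac1l\sum_{i=1}^l\xi_iA_D^{-1/2}\phi_i,\;A_D^{1/2}u\Big\rangle_K\le W\|u\|_{D,\lambda}.$$

For the third term, let $u_j=\langle u,e_j\rangle_K$, so that $\sum_ju_j^2=\|u\|_K^2$ and $\sum_j\lambda_ju_j^2=\|u\|_\rho^2$. By (6) and Hölder's inequality,
$$|\langle f_\rho,u\rangle_K|\le\|g_\rho\|_\rho\Big(\sum_{\lambda_j>0}\lambda_j^{2r-1}u_j^2\Big)^{1/2}\le\|g_\rho\|_\rho\,\|u\|_\rho^{2r-1}\|u\|_K^{2-2r}.$$
Lemma 3 and $\|u\|_K\le\|u\|_{D,\lambda}/\sqrt\lambda$ then give
$$\lambda|\langle f_\rho,u\rangle_K|\le Q^{2r-1}\lambda^r\|g_\rho\|_\rho\,\|u\|_{D,\lambda}.$$
Inserting the three bounds into (9) and dividing by $\|u\|_{D,\lambda}$ proves (7). □

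## 5 Proofs of Main Results

*Proof of Theorem 1.* By Lemma 3 and Proposition 5, almost surely
$$\|f_{\hat D,\lambda}-f_\rho\|_\rho\le\frac M{\sqrt\lambda}Q\delta+QW+Q^{2r}\lambda^r\|g_\rho\|_\rho.\tag{10}$$
Lemma 4 and the Schwarz inequality give $E[Q\delta]\le q\varepsilon$ and $E[QW]\le qM\sqrt{\mathcal N(\lambda)/l}$. Since $r\le1$, Jensen's inequality gives $E[Q^{2r}]\le(E[Q^2])^r\le q^{2r}$. Taking expectations in (10) proves (4). □

*Proof of Theorem 2.* The choices of $\lambda$ and $N$ mean that $\lambda\le1$, $l^{-1}=\lambda^{2r+\frac1{2\alpha}}$ and $N^{-h/2}\le\lambda^{r+\frac12}$. Together with (5), this yields
$$\frac\varepsilon{\sqrt\lambda}\le LB_k^{h/2}\lambda^r,\qquad\sqrt{\frac{\mathcal N(\lambda)}l}\le\sqrt c\,\lambda^r,\qquad q\le1+\kappa\sqrt c\,\lambda^{r-\frac12}\le1+\kappa\sqrt c.$$
So the right side of (4) is at most $C\lambda^r=C\,l^{-\frac{2\alpha r}{4\alpha r+1}}$. □

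## Appendix

*Proof of Lemma 4.* For independent, square integrable random vectors $\eta_1,\dots,\eta_n$ in a separable Hilbert space, expanding the square gives
$$E\Big\|\frac1n\sum_{i=1}^n(\eta_i-E\eta_i)\Big\|^2=\frac1{n^2}\sum_{i=1}^nE\|\eta_i-E\eta_i\|^2\le\frac1{n^2}\sum_{i=1}^nE\|\eta_i\|^2.\tag{11}$$
We apply this three times.

*The bound for $Q$.* Take $\eta_i=(A^{-1/2}\phi_i)\otimes\phi_i$ in the space of Hilbert–Schmidt operators, whose norm dominates the operator norm. Then
$$E[\Xi_D^2]\le\frac1lE\big[\|\phi_1\|_K^2\|A^{-1/2}\phi_1\|_K^2\big]\le\frac{\kappa^2}l\operatorname{Tr}(A^{-1}L_K)=\frac{\kappa^2\mathcal N(\lambda)}l.$$
Hence $(E[Q^2])^{1/2}\le1+(E[\Xi_D^2]/\lambda)^{1/2}\le q$.

*The bound for $W$.* Condition on $\mu_{x_1},\dots,\mu_{x_l}$. This fixes $A_D$ and the $\phi_i$, and leaves the $y_i$ independent with means $f_\rho(\mu_{x_i})$. Apply (11) to $\eta_i=y_iA_D^{-1/2}\phi_i$ and then take the full expectation:
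$$E[W^2]\le\frac{M^2}{l^2}E\sum_{i=1}^l\langle A_D^{-1}\phi_i,\phi_i\rangle_K=\frac{M^2}lE\operatorname{Tr}(I-\lambda A_D^{-1}).\tag{12}$$
Since $E[A_D]=A$, the Schwarz inequality gives, for each $j$,
$$1=\Big(E\big\langle A_D^{1/2}e_j,A_D^{-1/2}e_j\big\rangle_K\Big)^2\le(\lambda_j+\lambda)\,E\langle A_D^{-1}e_j,e_j\rangle_K.$$
The operator $I-\lambda A_D^{-1}$ is positive, so the trace and the expectation may be interchanged. Therefore
$$E\operatorname{Tr}(I-\lambda A_D^{-1})\le\sum_j\Big(1-\frac\lambda{\lambda_j+\lambda}\Big)=\mathcal N(\lambda).\tag{13}$$
With (12), this gives $E[W^2]\le M^2\mathcal N(\lambda)/l$.

*The bound for $\delta$.* Condition on $x_i$ and apply (11) to $\eta_j=k(\cdot,x_{i,j})\in H$, $j=1,\dots,N$. These vectors have mean $\mu_{x_i}$ and squared norm at most $B_k$, so $E\|\mu_{\hat x_i}-\mu_{x_i}\|_H^2\le B_k/N$. By (2) and Jensen's inequality,
$$E\|\hat\phi_i-\phi_i\|_K^2\le L^2E\|\mu_{\hat x_i}-\mu_{x_i}\|_H^{2h}\le L^2(B_k/N)^h=\varepsilon^2.$$
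Averaging over $i$ gives $E[\delta^2]\le\varepsilon^2$. □

## References

[1] F. Bachoc, L. Béthune, A. González-Sanz and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. Foundations of Computational Mathematics, 7(3):331–368, 2007.

[3] H. W. Engl, M. Hanke and A. Neubauer. Regularization of Inverse Problems. Kluwer, 1996.

[4] Z. Fang, Z.-C. Guo and D.-X. Zhou. Optimal learning rates for distribution regression. Journal of Complexity, 56:101426, 2020.

[5] S. van de Geer. Empirical Processes in M-Estimation. Cambridge University Press, 2000.

[6] Z.-C. Guo, S.-B. Lin and D.-X. Zhou. Learning theory of distributed spectral algorithms. Inverse Problems, 33(7):074009, 2017.

[7] S.-B. Lin, X. Guo and D.-X. Zhou. Distributed learning with regularized least squares. Journal of Machine Learning Research, 18:3202–3232, 2017.

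[8] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[9] Z. Szabó, B. K. Sriperumbudur, B. Póczos and A. Gretton. Learning theory for distribution regression. Journal of Machine Learning Research, 17(152):1–40, 2016.

[10] Z. Yu, D. W. C. Ho and D.-X. Zhou. Robust kernel-based distribution regression. arXiv:2104.10637, 2021.
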